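# Active learning of group-structured state spaces without the uniform effects assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartók, Szepesvári and Zilles proved that every finite group environment can be learned from arbitrary generators, though not efficiently. Their theorem gives no upper bound on the number of actions. It also assumes *uniform effects*: two action sequences that agree in one state agree in all states.

We remove this assumption and bound the number of actions. Consider a finite connected environment whose k actions permute its n states. Let D be its diameter, G the group generated by the actions, and σ the length of the longest cycle of an action. One deterministic learner, which knows only the names of the actions, converges to the correct environment after σ·√(nD)·poly(k, log|G|) actions.

If G is solvable, or its non-Abelian composition factors have bounded rank, then √(nD) can be replaced by √n + D, and both of these terms are necessary. For arbitrary G the replacement costs a factor |G|^{o(1)}, or a factor poly(log|G|) if Babai's conjecture holds. Running time is not considered.

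*Key words:* active learning, sample complexity, permutation automata, Schreier graphs

## 1 Introduction

An agent moves through a deterministic environment and senses nothing but the name of its current state. It therefore gains information only by noticing whether it has been in that state before. Can it obtain a complete map while visiting only a small part of the environment?

Bartók, Szepesvári and Zilles [2] studied this question for *group environments*, in which actions can be undone and have uniform effects. The states of such an environment are the elements of a group. Their general theorem on finite groups [2, Theorem 17] says that these environments are finitely learnable from arbitrary generators, but not with a number of actions polynomial in log|G| and the orders of the generators.

Uniform effects is a severe restriction. A puzzle in which some tiles share a colour usually violates it, and the Hungarian Rings are treated in [2] with numbered tiles in place of coloured ones. Without the assumption, a coincidence observed in one state need not hold in any other.

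We assume only that the environment is finite and connected and that each action permutes the states. Group environments are the case |G| = n. Put L = max{2, ⌈log₂|G|⌉}. We show that a single learner, with no prior knowledge, has sample complexity

  O( σ k⁵ L¹⁶ · min{ √(nD), L^{O(θ(G))} (√n + D) } )

(Theorems 7 and 10). Here θ(G) is the exponent in Babai's conjecture for the composition factors of G. It equals 1 for solvable groups and is bounded when the non-Abelian factors have bounded rank. For all groups, L^{θ(G)} = |G|^{o(1)}.

For example, suppose that σ, k and log|G| are n^{o(1)}. Then the agent visits a vanishing fraction of the states before converging, as soon as D ≤ n^{1−ε} for some fixed ε > 0. Similarly, a puzzle with m tiles for which k, σ and D are polynomial in m is learned in √n·poly(m) moves, however the tiles are coloured. An agent that is given an upper bound on log|G| can also announce when it has finished, with that bound in place of L.

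We also prove negative results. Neither √n nor D can be avoided, and a power of log|G| is needed in front of their sum (Theorem 15). Without a bound on |G|, announcing the answer requires trying every action in every state (Proposition 16). If the actions can be undone but are not permutations, Ω(n) actions may be necessary even when the diameter is logarithmic and the transition monoid is small (Proposition 17).

Besides [2], the nearest earlier work is that of Rivest and Schapire [14]. They learn permutation automata in time polynomial in the diversity, which is at least n when sensations are state names. Exhaustive exploration takes O(kn) actions, since the transition graph is Eulerian [6]. Square-root bounds are known for the classical hidden subgroup problem; see Simon [15], Nayak [11], and Ye and Li [17]. In that problem the group is known and any element can be queried at unit cost. Here both the group and the stabilizer of the start state are unknown, and every step is paid for.

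The proof of the bound √n + D shows, roughly, that balls of states grow at least quadratically unless the whole environment is one-dimensional. Sharp results of this kind are known for vertex-transitive graphs [16], but our transition graphs need not be vertex-transitive. Le Boudec and Matte Bon [9] prove related growth gaps for actions of infinite solvable groups.

Section 2 collects the results we cite and Section 3 defines the model. Section 4 gives the learner, and Section 5 gives the growth estimate. Section 6 contains the negative results.

## 2 Preliminaries

Groups act on the right. A *word* over a set A of generators is a finite sequence of elements of A and their inverses. The length |g| of a group element is the least length of a word representing it, and B(r) = {g : |g| ≤ r}. Implied constants are absolute unless stated otherwise.

Two elementary facts are used repeatedly. First, a chain of subgroups in a group of order at most 2^L has at most L strict inclusions. Second, by Schreier's lemma, a subgroup whose cosets all have representatives of length at most d is generated by elements of length at most 2d + 1. For a subgroup of index ρ one can take d = ρ − 1.

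Let diam(H) be the largest diameter of a connected Cayley graph of the finite group H. Let θ(G) be the least θ ≥ 1 such that diam(T) ≤ (ln|T|)^θ for every non-Abelian composition factor T of G. Babai's conjecture [1] says that θ(G) is bounded by an absolute constant.

**Fact 1** *Let L ≥ 2.*

1. *(Pyber [12]) There are at most 2^{O(L³)} groups of order at most 2^L, up to isomorphism.*
2. *(Glasby [8]) A solvable group of order at most 2^L has derived length less than 3 log₂L + 9.*
3. *The outer automorphism group of a finite simple group is solvable.*
4. *(Eberhard, Maini, Sabatini and Tracey [7, Corollaries 1.4 and 1.5]) Let H be a transitive permutation group of degree at most L, or a direct product of non-Abelian simple groups with |H| ≤ 2^L. Then diam(H) ≤ L^{O(θ(H))}.*
5. *([4, 13]) θ(G) is bounded in terms of the largest rank of a non-Abelian composition factor of G. Rank means Lie rank, or degree for alternating groups.*
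6. *(Breuillard and Tointon [5, Corollary 1.4]) For each ε > 0 there is a C_ε such that diam(T) ≤ max{|T|^ε, C_ε} for all non-Abelian finite simple groups T.*

Several of these statements depend on the classification of finite simple groups. Section 4 uses only item 1. Item 4 comes from a recent preprint and is needed only for non-solvable groups in Section 5.

## 3 A model of learning permutation environments

### 3.1 Permutation environments

**Definition 2 (Permutation environment)** A *permutation environment* E consists of a finite set S of states, a start state s₀, and a finite set A of actions. Each action permutes S, and every state is reachable from s₀. The *transition group* G is the group of permutations generated by the actions. Isomorphisms of environments must preserve the actions and the start state.

We write n = |S| and k = |A|, and σ for the length of the longest cycle of an action. Thus σ is at most the largest order of an action. The distance from a state z to a state y is the least length of a word u with zu = y. The diameter is denoted by D, and V_z(r) is the number of states within distance r of z. The target environment is assumed to have at least two states.

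A *loop* is a word u with s₀u = s₀. Two environments *agree up to ρ* if they have the same loops of length at most ρ. The first part of the next lemma replaces the uniform effects assumption.

**Lemma 3** *Let E be a permutation environment with |G| ≤ 2^L.*

1. *A word g is trivial in G if and only if vgv⁻¹ is a loop for every word v of length at most L.*
2. *Every permutation environment E′ that agrees with E up to 2D + 1 is isomorphic to E.*

*Proof of 1.* Let H_i be the pointwise stabilizer of the ball of radius i around s₀. These subgroups decrease, so H_i = H_{i+1} for some i ≤ L. For every action or inverse action a we have aH_{i+1}a⁻¹ ⊆ H_i. Hence H_i is normal. It fixes s₀, so by transitivity it fixes every state. Thus H_L = 1.

*Proof of 2.* For each state s of E choose a shortest word t_s with s₀t_s = s, and map s to the state s₀′t_s of E′. The words t_s a t_{sa}⁻¹ are loops in both environments. So the map commutes with the actions and is therefore onto. For s ≠ s′ the word t_s t_{s′}⁻¹ is a loop in neither environment, so the map is injective. □

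The cost of learning will depend on how the balls of E compare with those of a w × w grid.

**Definition 4 (Span)** The *span* w(E) is the least integer w ≥ √n such that

  V_z(r) ≥ n r²/w² for all states z and all integers 1 ≤ r ≤ w. (1)

**Proposition 5** *Condition (1) holds for every integer w ≥ w(E), and D ≤ w(E). If n ≥ 2, then w(E) ≤ ⌈√(nD)⌉ ≤ n.*

*Proof* Taking r = w = w(E) in (1) gives V_z(w(E)) = n, which implies the first two assertions. For the last one let w = ⌈√(nD)⌉. If r < D, then V_z(r) ≥ r ≥ r²/D ≥ nr²/w². If r ≥ D, then V_z(r) = n. □

Let 𝒞_L be the set of isomorphism classes of permutation environments over A with |G| ≤ 2^L. Each is determined by a group, a k-tuple of its elements, and the stabilizer of s₀. The stabilizer has a generating set of at most L elements. Fact 1.1 therefore gives

  log₂|𝒞_L| ≤ O(L³) + kL + L² = O(kL³). (2)

### 3.2 Agents

**Definition 6 (Learning)** A *learner* is a deterministic algorithm that is given A and the name of s₀. In each step it takes an action from A, observes the name of the resulting state, and outputs an environment or "?".

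Its *sample complexity* on E is the least t such that, however the states are named, all outputs from step t on are isomorphic to E. It learns E *finitely* if this number is finite and no output other than "?" is ever wrong.

A correct output solves the word problem of G over A, which is the goal in [2]. For finite group environments the two goals carry the same information.

An *experiment* is a finite set of words that is closed under taking prefixes. Its *size* is the number of words in it. Its *outcome* is the partition of these words u according to the state s₀u.

The agent has no inverse actions, but it can simulate a⁻¹ in at most 2σ − 1 steps. It repeats a until the current state reappears, and then walks on to the predecessor of that state. By depth-first traversal, an experiment of size t can thus be performed in at most 2σt steps, starting and ending in s₀. This is the only use of σ. The factor disappears from our upper bounds if the agent is given the inverse of each action.

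## 4 An analysis of the learning model

### 4.1 A general upper bound

Up to σ and factors polynomial in k and log|G|, the span bounds the cost of learning.

**Theorem 7**

1. *There is a learner whose sample complexity on every permutation environment E is O(σk⁵L¹⁶ w(E)), where L = max{2, ⌈log₂|G|⌉}. In particular, it is O(σk⁵L¹⁶ √(nD)).*
2. *There is a learner that, given an integer L ≥ 2, finitely learns every E ∈ 𝒞_L with sample complexity O(σk⁴L¹⁵ w(E)).*

The learner determines the loops in order of increasing length. The main step is that knowing the loops up to some length makes it cheap to find those up to twice that length.

**Proposition 8** *Let L ≥ 2, 1 ≤ w ≤ 2^L and 0 ≤ ρ ≤ 2w be integers. Let 𝒱 ⊆ 𝒞_L be a set of environments that all agree up to ρ. Then some experiment of size O(k⁴L¹⁴w) has different outcomes in E and E′ for every pair E, E′ ∈ 𝒱 such that w(E) ≤ w and E, E′ do not agree up to 2ρ + 1.*

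We prove this in Section 4.2.

*Proof of Theorem 7.2.* The procedure Identify(L) starts with 𝒱 = 𝒞_L and stops as soon as |𝒱| ≤ 1. Its outer loop runs over w = 1, 2, 4, …, 2^L. Its inner loop runs over the values ρ = 0, 1, 3, 7, … that are at most 2w. Whenever 𝒱 has a member of span at most w, the pass (w, ρ) does the following.

- Find by exhaustive search a smallest experiment that separates the pairs named in Proposition 8.
- Perform it, and delete from 𝒱 every member that predicts a different outcome.

By induction on the inner loop, the following holds at the start of pass (w, ρ): if some E ∈ 𝒱 has span at most w, then all members of 𝒱 agree with E up to ρ. So Proposition 8 applies to every experiment performed.

If such an E remains when the inner loop ends, then all members agree with it up to 2w + 1. Proposition 5 and Lemma 3.2 then give 𝒱 = {E}.

A target E ∈ 𝒞_L is never deleted. The procedure therefore stops with 𝒱 = {E} at some w < 2w(E), and the learner outputs "?" until then. There are O(L) passes for each w, so the experiments have total size O(k⁴L¹⁵ w(E)). □

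*Proof of Theorem 7.1.* The learner works in rounds i = 1, 2, …. In round i it runs Identify(L′) afresh for L′ = 2, 4, …, 2^i. It aborts each run before the total size of its experiments would exceed 2^i. After every step it outputs an environment that is consistent with all observations and has a transition group of least possible order.

Let L′ be the power of two with L ≤ L′ < 2L. Choose t = O(k⁴L¹⁵ w(E)) that bounds both L′ and the total size needed by Identify(L′). That run is completed in round ⌈log₂t⌉, after O(σt log t) steps in all. From then on the target is the only consistent member of 𝒞_{L′}, so every output is correct. Since w(E) ≤ 2^L, we have log t = O(kL). □

### 4.2 Separating experiments

For distributions on a group, let ‖μ − μ′‖ denote total variation distance. We write μ^m for the m-fold convolution of μ and gμ for its left translate by g. The *overlap* of μ and μ′ is Σ_h min{μ(h), μ′(h)}. The next lemma is a version of the standard entropy method for random walks; compare [3].

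**Lemma 9** *Let μ be a distribution on a group of order at most 4^L. If μ and gμ have overlap at least β > 0, then ‖gμ^m − μ^m‖ ≤ 2√(L/(βm)) for all m ≥ 1.*

*Proof* With entropy H measured in nats,

  H(μ^{j+1}) − H(μ^j) = Σ_h μ(h) KL(hμ^j ‖ μ^{j+1}).

All entropies lie in [0, 2L], so this difference is at most 2L/m for some j < m. Pinsker's inequality gives Σ_h μ(h)‖hμ^j − μ^{j+1}‖² ≤ L/m. By convexity and the Cauchy–Schwarz inequality, every distribution η with η ≤ μ/β satisfies

  ‖η∗μ^j − μ^{j+1}‖ ≤ √(L/(βm)).

Let η be the normalization of min{μ, gμ}. Both η and g⁻¹η are at most μ/β. Hence η∗μ^j is within √(L/(βm)) of both μ^{j+1} and gμ^{j+1}. Further convolution on the right does not increase the distance between these two. □

*Proof of Proposition 8.* Let J be the largest positive integer with 6L·2^J ≤ ρ, or J = 0 if there is none. Put r = 2^J. Then

  r ≤ w, J ≤ L, 2ρ + 1 ≤ 24Lr.

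We construct a random experiment whose distribution depends only on 𝒱, L, w and ρ. To analyse it, fix a pair E, E′ as in the statement, with transition groups G and G′. Let n be the number of states of E. Let P ≤ G × G′ be generated by the pairs (a, a) with a ∈ A, so that |P| ≤ 4^L. A distribution on words is also regarded as a distribution on P and on G.

*Claim 1.* For 1 ≤ i ≤ J there is a distribution ν_i on words of length at most 2L·2^i that does not depend on the pair E, E′ and has the following properties.

(a) In P, the distributions ν_i and gν_i have overlap at least 1/2 whenever |g| ≤ 2^i.

(b) For all states z, y of E, a word g drawn from ν_i satisfies Pr[zg = y] ≤ 3w²/(2·4^i n).

*Proof of Claim 1.* Write R = 2^i. Since 4LR + 2L ≤ ρ, Lemma 3.1 shows that the same words of length at most 4LR are trivial in the transition groups of all members of 𝒱. So the same equalities between words of length at most 2LR hold in all these groups and in P.

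Since (3/2)^{2L} > 2^L, some t ∈ {0, R, …, (2L − 1)R} satisfies |B(t + R)| ≤ (3/2)|B(t)|. Choose one shortest word for each element of B(t), and let ν_i be uniform on these words.

If |g| ≤ R, then B(t) and gB(t) both lie in B(t + R). This gives (a).

For (b), let Z = {g ∈ B(t) : zg = y}. Choose V_z(R) elements h ∈ B(R) for which the states zh⁻¹ are distinct. Every element of hZ maps zh⁻¹ to y, so the sets hZ are disjoint subsets of B(t + R). Hence |Z|/|B(t)| ≤ 3/(2V_z(R)), and (1) gives (b). □ Claim 1

If J ≥ 1, let μ = ν_J. If J = 0, let μ be uniform on the 2k + 1 words of length at most 1. In both cases the words of μ have length at most 2Lr, and μ and gμ have overlap at least 1/(3k) in P whenever |g| ≤ r.

For a positive integer K put μ_K = μ^{768kLK²}. Splitting a word into K pieces and applying Lemma 9 to each gives

  ‖gμ_K − μ_K‖ ≤ 1/8 in P, whenever |g| ≤ Kr. (3)

The words of μ_K have length at most 1536kL²K²r. Put K₁ = 24L and K₂ = 1536kL²K₁². The words of μ_{K₁} then have length at most K₂r, and those of μ_{K₂} have length O(k³L¹⁰r).

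Define a random tree with independent edge labels as follows.

- The root has ⌈2(J + 1)w/r⌉ children. The edges to them carry words drawn from μ_{K₂}.
- Each child is the top of a complete binary tree of height J, called a *branch*. Within a branch, each edge from height i down to height i − 1 carries a word drawn from ν_i.

A leaf stands for the concatenation of the labels on its path from the root. There are M ≥ 2(J + 1)w leaves. The labels inside one branch have total length at most 4LJr, so all labels together have length O(k³L¹¹w). Let X and Y be the families of leaves of two independent such trees.

*Claim 2.* Let v be a fixed word of length at most K₂r. With probability at least 1/4 there are x ∈ X and y ∈ Y with s₀vx = s₀y in E.

*Proof of Claim 2.* We use a second moment argument, as is usual for intersections of random walks [10]. Place the root of X at s₀v and the root of Y at s₀, so that every node has a position in S.

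Let p and p′ be the distributions of the position of the top of a branch in X and in Y. Put q = min{p, p′}. By (3), q has total mass at least 1/2. Declare a branch of X whose top is at z *active* with probability q(z)/p(z), independently for different branches. Do the same in Y with probability q(z)/p′(z).

The probability π(z) that a given leaf is active and located at z is now the same for all leaves of both trees. Put e = M‖π‖₂. Since π has mass at least 1/2,

  e ≥ M/(2√n) ≥ (J + 1)w/√n.

Let I count the pairs of active leaves x ∈ X, y ∈ Y that have the same position. Then 𝔼[I] = e².

Fix x ∈ X and y ∈ Y. Condition on the labels along their paths and on whether their branches are active. For any leaf x′, let π_{x′}(z) be the conditional probability that x′ is active and located at z. The two trees remain independent, so the conditional expectation of I is

  Σ_{x′∈X, y′∈Y} ⟨π_{x′}, π_{y′}⟩ ≤ (Σ_{x′∈X} ‖π_{x′}‖₂)(Σ_{y′∈Y} ‖π_{y′}‖₂).

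There are three contributions to the first factor.

- The leaf x contributes at most 1, and 1 ≤ w/√n.
- For 1 ≤ i ≤ J, there are 2^{i−1} leaves x′ in the branch of x whose last common ancestor with x has height i. The path to x′ contains an unconditioned label drawn from ν_i. The later labels act as permutations, so Claim 1(b) gives max_z π_{x′}(z) ≤ 3w²/(2·4^i n). As ‖π_{x′}‖₂² ≤ max_z π_{x′}(z), these leaves together contribute at most w/√n.
- Leaves in other branches have π_{x′} = π and contribute at most e in total.

So the first factor is at most (J + 1)w/√n + e ≤ 2e. The same bound holds for the second factor. The event that (x, y) is counted by I is determined by the conditioning. Summing over (x, y) therefore gives 𝔼[I²] ≤ 4e²𝔼[I] = 4e⁴. Hence Pr[I > 0] ≥ 𝔼[I]²/𝔼[I²] ≥ 1/4. □ Claim 2

Now draw v from μ_{K₁}, independently of X and Y. The random experiment consists of all prefixes of the words in vX ∪ Y. Its size is O(k³L¹¹w).

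*Claim 3.* This experiment has different outcomes in E and E′ with probability at least 1/16.

*Proof of Claim 3.* Say that a word g *separates* if, for some x ∈ X and y ∈ Y, the equation s₀gx = s₀y holds in exactly one of E and E′. Let δ(g) be the probability of this event over X and Y. It depends only on the image of g in P.

Let u be a word of length at most 2ρ + 1 that is a loop in exactly one of the two environments. Suppose that s₀vx = s₀y in E and that v does not separate. Then this equation also holds in E′. Since vx acts as a permutation, in each environment u is a loop if and only if s₀uvx = s₀y. Hence uv separates.

Claim 2 now gives δ(v) + δ(uv) ≥ 1/4 for every v in the support of μ_{K₁}. Since |u| ≤ K₁r, inequality (3) gives 𝔼[δ(uv)] ≤ 𝔼[δ(v)] + 1/8. So 𝔼[δ(v)] ≥ 1/16. □ Claim 3

Take the union of O(kL³) independent copies of the random experiment. By (2) and a union bound, with positive probability it separates all the required pairs. Its size is O(k⁴L¹⁴w). □

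## 5 Bounding the span

The estimate w(E) ≤ ⌈√(nD)⌉ uses only connectivity. The structure of G gives a second estimate.

**Theorem 10** *Every permutation environment with |G| ≤ 2^L, where L ≥ 2, satisfies w(E) ≤ L^{O(θ(G))}(√n + D).*

**Corollary 11** *The learner of Theorem 7.1 has sample complexity at most σk⁵L^{O(θ(G))}(√n + D). The factor L^{O(θ(G))} is*

1. *polynomial in L for solvable groups, and for groups whose non-Abelian composition factors have bounded rank;*
2. *|G|^{o(1)} as |G| → ∞, for all groups;*
3. *polynomial in L for all groups, if Babai's conjecture holds.*

*Proof* Combine Theorems 7 and 10. Items 1 and 3 follow from the definition of θ and Fact 1.5. For each ε > 0, Fact 1.6 gives θ(G) ≤ C′_ε + εL/ln L, with C′_ε depending only on ε. This proves item 2. □

### 5.1 Normal series with short generators

**Definition 12 (Short series)** A series G = N₀ > N₁ > … > N_t = 1 of normal subgroups of G is *ℓ-short* if each factor N_i/N_{i+1} satisfies one of the following:

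- it equals the image of N_i ∩ B(ℓ);
- it is Abelian and is generated by that image.

The proof of the next lemma follows the commutator method of [7, Sections 3 and 5], which builds on arguments of Milnor and Wilson.

**Lemma 13** *Let |G| ≤ 2^L with L ≥ 2. For every generating set, G has an ℓ-short series with ℓ = L^{O(θ(G))}.*

*Proof* Write θ = θ(G). We build the series from the bottom. Passing to a quotient increases neither the order nor θ. So it suffices to find, for G ≠ 1, a non-trivial normal subgroup that either lies in B(ℓ) or is Abelian and generated by elements of B(ℓ).

For a normal subgroup N, let γ(N) be the least r ≥ 1 such that N ∩ B(r) generates N. For normal subgroups N and N′ we have

  γ([N, N′]) ≤ 4 max{γ(N), γ(N′)} + 2L.

Indeed, [N, N′] is the normal closure of the commutators of generators. The subgroups generated by the conjugates of these commutators under B(i) increase with i. They stop increasing at some i ≤ L, and at that point they are normal.

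Thus taking commutators to depth O(log L) multiplies γ by at most L^{O(1)}. By Fact 1.2, this applies to every term of the derived series of a normal subgroup. In particular, we are done if we find a non-trivial solvable normal subgroup with γ ≤ L^{O(θ)}, because the last non-trivial term of its derived series is Abelian. This settles the case in which G is solvable.

Otherwise let R be the largest solvable normal subgroup of G. The socle Σ of G/R is a direct product of at most L non-Abelian simple groups, and its centralizer in G/R is trivial. The group G permutes the simple factors. Let H₁, …, H_j be the kernels of its actions on the orbits of factors. Fact 1.4 and Schreier's lemma give γ(H_i) ≤ L^{O(θ)}.

Let C be the commutator of H₁, …, H_j, bracketed as a balanced binary tree. Let N be the term at which the derived series of C stabilizes. Then γ(N) ≤ L^{O(θ)}.

The image of each H_i in G/R contains the perfect group Σ. Hence so do the images of C and N. The image of C normalizes every simple factor, so it is solvable modulo Σ by Fact 1.3. The image of N is therefore exactly Σ.

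By Fact 1.4, N/(N ∩ R) ≅ Σ has diameter at most L^{O(θ)}. If N ∩ R = 1, then N ⊆ B(L^{O(θ)}). Otherwise N ∩ R is a non-trivial solvable normal subgroup, and Schreier's lemma gives γ(N ∩ R) ≤ L^{O(θ)}. □

### 5.2 Growth of balls

The essential case is that of an Abelian normal subgroup with few orbits.

**Lemma 14** *Let L ≥ 2, ℓ ≥ 1 and 1 ≤ r ≤ D ≤ 2^L be integers. Let a group G of order at most 2^L, with given generators, act transitively on a set S with diameter at most D. Suppose that an Abelian normal subgroup N is generated by elements of length at most ℓ and has at most r orbits on S. Then, for K = (Lℓ)^c with a suitable absolute constant c, every z ∈ S satisfies*

  V_z(Kr) ≥ min{ r², |S|r/(6LD) }.

*Proof* Every radius used below is at most (Lℓ)^{O(1)}r, with a bound independent of c. We choose c so large that all of them are at most (K − 1)r. We may assume that

  V_z(Kr) < min{r², |S|}. (4)

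Let ρ ≤ r be the number of orbits of N and let F = zN. Then |S| = ρ|F|. Every orbit has the form Fg with |g| < ρ. Therefore

  V_z(Kr) ≥ ρ · |{x ∈ F : x is within distance (K − 1)r of z}|. (5)

Identify F with a quotient of N, written additively with zero z. Then N acts on F by translations. For x ∈ F, let ‖x‖ be the least length of an element of N that takes z to x. This norm is symmetric and subadditive, and the distance from y to y + x is at most ‖x‖. The group F is generated by elements u₁, …, u_b of norm at most ℓ, where b ≤ L.

Let M be the setwise stabilizer of F. It has index ρ, so it is generated by elements of length at most 2r. An element m ∈ M acts on F by x ↦ α_m(x) + zm, where α_m is the automorphism induced by conjugation. In particular, ‖α_m(x)‖ ≤ ‖x‖ + 2|m|.

We first factor out the subgroups of small radius. Let Q(R) be the sum of all subgroups of F whose elements have norm at most R. It is the sum of at most L of them, so its elements have norm at most LR. Put

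  ξ = L(L + 2), R₀ = ξ(ξℓ + 4(L + 1))r.

The subgroups Q(R₀ + 4rj) increase with j. Hence Q(R₀ + 4rj) = Q(R₀ + 4r(j + 1)) for some j ≤ L. Call this subgroup Q. It contains Q(R₀), and its elements have norm at most R₁ = L(R₀ + 4Lr). It is invariant under α_m whenever |m| ≤ 2r, and hence for all m ∈ M.

If every u_i had order at most r modulo Q, then all of F would have norm at most Lℓr + R₁. This contradicts (4) and (5). So we may assume that u₁ has order greater than r modulo Q.

*Claim.* Every α_m acts on F/Q as multiplication by 1 or by −1.

*Proof of the claim.* It suffices to treat α = α_m with |m| ≤ 2r. Consider the lattice with basis e_{i,j}, where 1 ≤ i ≤ b and 0 ≤ j ≤ L + 1. Its rank is at most ξ. Map it to F by e_{i,j} ↦ α^j(u_i). A vector whose entries are bounded by y in absolute value has an image of norm at most ξ(yℓ + 4(L + 1)r).

Call a vector a *short relation* if its image is zero and its entries are bounded by r in absolute value. Let Λ be the real span of the short relations. Choose a basis of Λ consisting of short relations. By subtracting an integer combination of this basis, any lattice point of Λ can be reduced to one with entries bounded by ξr. So the lattice points of Λ map onto a subgroup whose elements have norm at most R₀. This subgroup lies in Q. In particular, e_{1,0} ∉ Λ.

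Let (i, j) ≠ (1, 0). By (4), the vectors xe_{1,0} + x′e_{i,j} with 0 ≤ x, x′ ≤ r cannot all have distinct images. So there is a non-zero short relation xe_{1,0} + x′e_{i,j}. Here x′ ≠ 0, because e_{1,0} ∉ Λ. It follows that Λ is the kernel of a linear form φ with φ(e_{1,0}) = 1. Moreover, φ(e_{i,j}) = −x/x′ is a fraction whose numerator and denominator are at most r in absolute value.

If j ≤ L, applying α shows that xe_{1,1} + x′e_{i,j+1} is also a short relation. With λ = φ(e_{1,1}) we obtain

  φ(e_{i,j+1}) = λφ(e_{i,j}) for all i and all j ≤ L.

Thus λ is rational, and λ^{L+1} = φ(e_{1,L+1}) has numerator and denominator at most r < 2^{L+1} in absolute value. This forces λ ∈ {0, 1, −1}. Now e_{i,1} − λe_{i,0} is a lattice point of Λ, so α(u_i) ≡ λu_i modulo Q for all i. Since α induces an automorphism of F/Q ≠ 0, we have λ ≠ 0. □ Claim

Let M⁺ be the subgroup of M that acts on F/Q by translations. It contains N. By the claim it has index at most 2 in M, and so index at most 2ρ in G. Let U ⊆ F/Q be the set of translation vectors of the elements of M⁺ ∩ B(6ρ). By Schreier's lemma, U generates F/Q.

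Every point of F is zg for some g ∈ M with |g| ≤ D. Cut a shortest word for g into j = ⌈D/(2ρ)⌉ ≤ D/ρ pieces of length at most 2ρ. Inserting fixed shortest coset representatives of M⁺ gives g = m₁⋯m_jτ. Here m_i ∈ M⁺ ∩ B(6ρ), and τ is one of the at most two representatives lying in M. Writing jU for the j-fold sumset, we obtain

  |F/Q| ≤ 2|jU|. (6)

Choose a maximal family c₁, …, c_h in U whose subset sums are distinct. Then 1 ≤ h ≤ L, and every element of U is a combination of the c_i with coefficients 0, ±1. So every element of jU has the form Σ X_i c_i with |X_i| ≤ D/ρ.

Put u = u₁ + Q and y = ⌈r/ρ⌉, and define

  Z = { xu + Σ x_i c_i : |x| ≤ r, |x_i| ≤ 2y }.

Since ρy ≤ 2r, every coset in Z lies entirely within distance ℓr + 24Lr + R₁ of z. By (5) and (4),

  ρ|Q||Z| ≤ V_z(Kr) < r². (7)

Hence, for each i, the elements xu + x′c_i with 0 ≤ x ≤ r and 0 ≤ x′ ≤ y are not all distinct. As u has order greater than r, this gives a relation

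  q_i c_i = p_i u with 1 ≤ q_i ≤ y and |p_i| ≤ r.

Renumber the c_i so that |p₁|/q₁ is largest. We reduce Σ X_i c_i by three divisions with remainder, rounding each quotient towards zero.

1. Divide each X_i by q_i. This gives Σ x_i c_i + tu with |x_i| < y and |t| ≤ L(D/ρ)|p₁|/q₁.
2. If p₁ = 0, then t = 0, and we put x = t′ = 0. Otherwise divide t by p₁. In both cases tu = xu + t′c₁ with |x| ≤ r and |t′| ≤ LD/ρ.
3. Divide t′ by y. This gives t′ = t″y + x′ with |x′| < y and |t″| ≤ LD/r.

Thus Σ X_i c_i lies in Z + t″yc₁. So jU is covered by at most 3LD/r translates of Z. Together with (6) and (7), this gives

  |S| = ρ|Q||F/Q| ≤ (6LD/r) V_z(Kr). □

*Proof of Theorem 10.* Take an ℓ-short series N₀ > … > N_t from Lemma 13, so that t ≤ L. We first show that, for some integer K′ = (Lℓ)^{O(1)},

  V_z(K′r) ≥ min{ r², nr/(6LD) } for all z ∈ S and 1 ≤ r ≤ D. (8)

Fix z and r. Let S_i be the set of orbits of N_i. The group G acts on it with diameter at most D. Let V^i(R) be the size of the ball of radius R around the image of z in S_i.

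Call an index i < t *good* if, in S_{i+1}, the N_i-orbit of the image of z lies within distance ℓr of that image. Let i be the largest index that is not good, and put i = −1 if all indices are good.

If j is good, then every point of zN_j lies in zN_{j+1}g for some g with |g| ≤ ℓr. By downward induction, zN_{i+1} lies within distance Lℓr of z. Translating this orbit gives

  V_z(Lℓr + R) ≥ (n/|S_{i+1}|) · V^{i+1}(R) for all R ≥ 0. (9)

If i = −1, this proves (8). Otherwise N_i/N_{i+1} is Abelian and generated by elements of length at most ℓ, because a factor of the other kind has a good index. Since i is not good, r applications of these generators and their inverses do not exhaust the orbit. So more than r of its points lie within distance ℓr of the image of z. Translating them into other N_i-orbits gives

  V^{i+1}(ℓr + r) ≥ r·V^i(r) ≥ r·min{r, |S_i|}.

If |S_i| > r, then (8) follows from this and (9). If |S_i| ≤ r, apply Lemma 14 to the action of G/N_{i+1} on S_{i+1}, and again use (9). This proves (8).

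Now put w₀ = ⌈√n⌉ + 6LD and w = 2K′w₀. We check (1) at a radius R ≤ w. It is trivial if R ≥ D. It is also trivial if R < K′, since then nR²/w² ≤ 1. Otherwise r = ⌊R/K′⌋ satisfies 1 ≤ r ≤ D and r ≥ R/(2K′). Then (8) gives

  nR²/w² ≤ nr²/w₀² ≤ min{ r², nr/(6LD) } ≤ V_z(R).

Hence w(E) ≤ w ≤ L^{O(θ(G))}(√n + D). □

## 6 Negative results

Both terms of √n + D are needed, even for solvable group environments whose actions are involutions. Part 1 below is Simon's argument [15], and part 2 is the argument of [2, Theorem 17]. Part 3 shows that dropping uniform effects can make learning more expensive.

**Theorem 15** *The following hold for every learner.*

1. *For each d ≥ 4, its sample complexity is at least √n on some group environment with G = ℤ₂^d, d + 1 actions and diameter at most d.*
2. *For each D ≥ 3, its sample complexity is at least 2D − 2 on some dihedral group environment that is generated by two involutions and has diameter at most D.*
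3. *For all d ≥ 4 and m ≥ 1, its sample complexity is at least m2^{d/2} on some permutation environment with solvable G, σ = 2, k = d + 3, n = (d + 1)m2^d, D = O(dm) and log|G| = O(d²m).*

*Proof* If two non-isomorphic environments yield the same observations for t steps under suitable namings, then the sample complexity exceeds t on one of them.

*Proof of 3.* A state consists of a vector in ℤ₂^d and a position on the path 0, 1, …, (d + 1)m − 1. The start state is (0, 0). Two actions move the position along the two alternating matchings of the path and fix unmatched ends. For 0 ≤ i ≤ d, the action a_i adds e_i to the vector if the position is im, and does nothing otherwise. Here e₁, …, e_d is the standard basis, and e₀ is an unknown vector x of Hamming weight at least 2.

Call this environment E_x. Its group lies in the wreath product of ℤ₂^d with a dihedral group acting on the positions. One sweep along the path can produce any vector. This gives the stated parameters. Different values of x give different loops, so the E_x are pairwise non-isomorphic.

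Run the learner for t = ⌊m2^{d/2}⌋ steps, answering as if e₀ were an additional independent basis vector. Repeated effective uses of one a_i produce at most one new vector. Switching to another a_i takes at least m steps. So the learner meets at most q = 2 + 2^{d/2} vectors.

The answers are correct for E_x unless two of these vectors differ by e₀ + x. This excludes at most q²/4 of the 2^d − d − 1 values of x. For d ≥ 4, at least two values remain.

*Proof of 1.* Omit the path, let a_i always add e_i, and repeat the argument with t = ⌊2^{d/2}⌋.

*Proof of 2.* With two generating reflections, the dihedral groups of orders 2D − 2 and 2D have cycles of these lengths as their Cayley graphs. No walk of 2D − 3 steps distinguishes them. □

Part 1 gives a negative answer to the question in [2] of whether finite Abelian groups are efficiently learnable from arbitrary generators. The bound in part 3 is Ω(√(nD)/log n). For m = 2^d it is also Ω((√n + D)·√(log|G|)/log²n). So the power of L in Corollary 11 cannot be replaced by a power of log n, even for solvable groups.

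For group environments, the finite learner of [2] needs no bound on |G|. In the larger class, finite learning without such a bound forces exhaustive exploration.

**Proposition 16** *A learner that finitely learns all permutation environments has sample complexity at least kn on each of them.*

*Proof* Suppose it outputs a hypothesis without having taken the action a in the state s. Insert a new state between s and sa on their a-cycle, and let all other actions fix it. The resulting permutation environment yields the same observations, and the hypothesis is wrong for it. □

Finally, it is not enough that every action can be undone by a short sequence depending on the state. We apply Definition 6 to arbitrary finite deterministic environments.

**Proposition 17** *For every learner and every d ≥ 2, there is an environment with two actions and n = 2^{d+1} + 1 states on which the sample complexity is Ω(n). In this environment every state is reachable from every other in O(log n) steps, and action sequences induce only O(n log n) distinct maps on the states.*

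*Proof* The states are the binary strings of length at most d, together with two states p and p′. The start state is the empty string. The actions 0 and 1 append a bit to any string shorter than d. Both actions take a string of length d to p, except that they take one unknown string x to p′. Both take p and p′ to the empty string.

Any state is reachable from any other in at most 2d + 2 steps. The map induced by a sequence of length at least d + 1 depends only on its last d + 1 letters and on its length modulo d + 2. This gives the bound on the number of maps.

Different values of x give non-isomorphic environments. Answer the first 2^d − 2 steps as if every string of length d led to p. At least two values of x are consistent with these answers. □

## 7 Conclusions

Learning an environment from a small part of it does not require uniform effects. It suffices that the actions are permutations, that σ, k and log|G| are n^{o(1)}, and that D ≤ n^{1−ε} for a fixed ε > 0. For solvable transition groups, and for those whose non-Abelian composition factors have bounded rank, the worst-case sample complexity is √n + D up to σ and factors polynomial in k and log|G|.

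Three questions remain open.

- Does Theorem 10 hold with a polynomial factor for all groups, without Babai's conjecture?
- Is the factor σ necessary when inverse actions are not given?
- Can the same number of actions be achieved with comparable running time? Our learner relies on exhaustive search, and we have not optimized the exponents of k and L.
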